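# The price of greed in incremental compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental compression describes a string by a chain of features and a last residual. With incomputably chosen features, such a chain can approach the Kolmogorov complexity without any step being retracted. We determine the worst-case loss when the features are found by an algorithm and each is paid for in full. On every universal machine, the Greedy-ALICE algorithm of Franz, Antonenko and Soletskyi returns $\Omega(n)$ bits for some $n$-bit strings of complexity $O(\log n)$, however long it runs. Every deterministic algorithm that never retracts a feature loses at least $\sqrt{2n}-O(\log n)$ bits on some $n$-bit string. With randomization the expected loss is at least $\sqrt n-O(n^{1/4})$, and with a deterministic search tree of width $w$ the loss is at least $\sqrt{2n/w}-O(\log n)$. Given unlimited time, these three bounds are attained up to their error terms on a suitable universal machine, and up to a constant factor and these error terms on every one.

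## 1. Introduction

A learner that finds a regularity in its data would like to keep it and go on to study what remains. Much of the appeal of layered models lies in this possibility, since a layer that is never revised has to be searched for only once.

Franz, Antonenko and Soletskyi [7] made this idea precise within algorithmic information theory. A string $x$ of length $n$ is written as $f_1(f_2(\cdots f_s(r_s)))$, where each *feature* $f_i$ shortens the description. If a shortest feature is taken at each step, among those that shrink the residual by a fixed factor $b>1$, the total length is $K(x)+O(\log^2 n)$. Here $K$ is the prefix Kolmogorov complexity. No step is ever undone, but shortest features are incomputable. The authors therefore introduced Greedy-ALICE, which keeps the first feature it finds, and ALICE, which explores all alternatives. They bounded the running time of ALICE and gave no guarantee for the output of Greedy-ALICE. We ask how much of the guarantee for shortest features a computable search can retain.

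The closest lower bounds concern lists. Beigel et al. [5] proved that an algorithm enumerating candidates for the plain complexity of $x$ needs $\Omega(n)$ of them, and Gács [8] and Bauwens and Shen [3] proved related results on the complexity of complexity. From [5] one can extract a loss of order $\sqrt n$ for deterministic greedy search, with an unspecified constant. Lists containing short programs were studied in [2], and they become shorter under randomization [4]. Simple strings that resist compression within a computable time bound are abundant [6], but this says nothing about an algorithm that may run indefinitely. Within incremental compression, an example due to Miyabe [7, Remark 3.1] gives one particular machine on which shortest features lead to about $n/\log n$ steps.

We obtain the following results.

- Greedy-ALICE loses $\Omega(n)$ bits on **every** universal machine. So does any deterministic greedy algorithm that eventually takes a step whenever one exists (Theorem 3.1). On suitable machines, Greedy-ALICE returns $(1-\varepsilon)n-O(\log n)$ bits for strings of logarithmic complexity (Corollary 3.1).
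- A deterministic search that loses at most $\Delta$ bits must, on some input, grow a tree satisfying
$$\sum_{v}\big(\Delta+O(\log n)-\operatorname{depth}v\big)_+\ \ge\ n.$$
On a suitable machine this condition is also sufficient for computable tree shapes, up to $O(\log n)$ bits (Theorems 4.1 and 4.2). The optimal loss there is $\sqrt{2n/w}+O(\log n)$ at computable width $w$, and $\sqrt{2n}+O(\log n)$ without backtracking.
- On that machine, randomization improves the greedy optimum to $\sqrt n+O(n^{1/4})$ in expectation. No machine allows a better leading term (Theorems 5.1 and 5.2).

Section 2 sets up the model. Sections 3, 4 and 5 prove the three groups of results, and Section 6 discusses their scope.

## 2. Main idea, definitions and basic properties

### 2.1. Main idea

A compressor can never be sure that no better description is still to come. If it accepts every small improvement, it may pay for many features. If it waits for large improvements, it may miss the last one.

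**Example.** Suppose that each step costs one bit. Demand first that the residual shrink by $\Delta$ bits, then by $\Delta-1$ bits, and so on. When a demand can no longer be met, the steps already paid for and the improvement forgone add up to about $\Delta$. The demands cover all possible complexities if $\Delta(\Delta+1)/2\ge n$.

This is the schedule of the familiar two-egg puzzle. A similar balance between the number and size of steps governs Kučera–Gács coding [1]. The difficulty in proving it optimal is that features need not be wasted: they may carry information about $x$. We construct strings on which this does not help.

### 2.2. Preliminaries

We use the conventions of [7, 9]. Strings are binary, $l(x)$ is the length of $x$, logarithms are to base 2, and $z_+=\max(z,0)$. Put $\bar x=1^{l(x)}0x$ and $\langle x,y\rangle=\bar xy$. A *machine* is a universal prefix machine
$$U(\langle y,\langle i,q\rangle\rangle)=T_i(\langle y,q\rangle)$$
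built from an effective enumeration of all prefix machines. We write $f(r)=U(\langle r,f\rangle)$ and $K(x)=\min\{l(f):f(\epsilon)=x\}$. Constants in $O(\cdot)$ may depend on the machine and on the algorithm under consideration.

We need three standard facts.

- **(P1)** For each $r$, the strings $f$ with $f(r)$ defined are nonempty and form a prefix-free set.
- **(P2)** A partial computable function that depends computably on an integer $a\ge2$ has a program of length $O(\log a)$.
- **(P3)** If a fixed algorithm outputs a set $S$ of $n$-bit strings from boundedly many integers between $0$ and $n$, then $K(x)\le\log|S|+O(\log n)$ for all $x\in S$.

Fix a program $f_0$ with $f_0(0^j1p)=p(\epsilon)$ for all $j$ and $p$, and put $c=l(f_0)$. This is the universal feature of [7] with padding. If $K(y)<\theta$, a search finds an $r$ of length exactly $\theta$ with $f_0(r)=y$. Placing the corresponding prefix machine first in the enumeration gives a machine with $c=1$.

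### 2.3. Definitions

**Definition 2.1.** A string $f$ is a **feature** of $y$, with **residual** $r$, if $f(r)=y$ and $l(f)+l(r)<l(y)$. A **chain** for $x=r_0$ is a sequence $(f_1,r_1),\dots,(f_s,r_s)$, $s\ge0$, in which $f_i$ is a feature of $r_{i-1}$ with residual $r_i$. Its **committed bits** are $F=f_s\cdots f_1$, and its **length** is $L=l(F)+l(r_s)$.

This notion of feature agrees with [7], since a descriptive map may be a constant function. The description used there is $\langle s,r_s,F\rangle$. It has at least $L$ bits, and $O(\log n)$ further bits suffice to delimit its parts. In particular $K(x)\le L+O(\log n)$. Each step decreases $L$ and extends $F$ to the left.

**Definition 2.2.** An **incremental compressor** $\mathcal A$ is an algorithm that on input $x$ enumerates chains for $x$. It starts from the empty chain, and each new chain extends an earlier one by one step. These chains form a finite tree $\mathcal T(x)$. Let $L_{\mathcal A}(x)$ be the least length $L(v)$ of a node $v$. The **overhead** at length $n$ is the least integer $\Delta\ge0$ such that
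$$L_{\mathcal A}(x)\le K(x)+\Delta\qquad\text{whenever } l(x)=n.$$

The algorithm need not halt. Lower bounds on $L_{\mathcal A}$ therefore hold at whatever time it is interrupted. Compressors are deterministic until Section 5.

**Definition 2.3.** A compressor has **width** at most $w(n)$ if no level of $\mathcal T(x)$ has more than $w(l(x))$ nodes. It is **greedy** if it has width 1. A greedy compressor is **eager** if it eventually takes another step whenever its current residual has a feature.

Greedy-ALICE is eager, because it dovetails all pairs of a descriptive map and a feature until one succeeds. Its runtime parameter only determines when it is interrupted. An algorithm that holds one chain at a time and backtracks at most $w-1$ times has width at most $w$.

### 2.4. Basic properties

Committed bits that many strings have in common do not help to distinguish those strings.

**Lemma 2.1.** *Fix a string $\sigma$ of length $d$ and one of the following conditions on a chain:*

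*(a) $s\ge d$, and $f_i$ begins with the $i$-th bit of $\sigma$ for all $i\le d$;*

*(b) $F$ ends with $\sigma$.*

*For any integer $\ell$, at most $(n+1)^2\,2^{\ell-d}$ strings of length $n$ have a chain that satisfies the condition and has $L<\ell$.*

*Proof.* Delete the $d$ prescribed bits from $r_sF$. Fewer than $\ell-d$ bits remain. Together with $s\le n$ and $l(r_s)\le n$ they determine $x$. Indeed, we can read $r_s$ and then run $f_s,\dots,f_1$ in turn, reinserting the prescribed bits. By (P1), each run reveals where the next feature begins. ∎

## 3. Eager compression

### 3.1. Forcing small steps

An eager compressor can be made to move: it suffices to give its current residual a feature. We shall do this repeatedly, and abandon a string whenever the compressor makes fast progress on it. The effort spent on abandoned strings is affordable because fast progress is rare. This style of accounting comes from the token game of Bauwens and Shen [3], who follow Kalinina. The first-crossing argument below is that of Riesz's leader lemma [10].

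For $\beta>1$, call $y$ **easy** if it has a chain with $s\ge1$ and $l(y)-l(r_s)\ge\beta\,l(F)$. Let $\lambda\ge1$ be a lower bound on the length of halting programs. Let $\mu\le1$ be an upper bound, valid for all $r$, on the sum of $2^{-l(f)}$ over the $f$ with $f(r)$ defined.

**Lemma 3.1.** *Among the strings of any given length, the fraction of easy ones is at most*
$$\eta=2\mu\sum_{P\ge\lambda}P\,2^{-(\beta-1)P}.$$

*Proof.* Fix the length $\ell$ and the value $P=l(F)$. There are at most $P$ choices of $s$ and fewer than $2^{\ell-\beta P+1}$ choices of $r_s$. Given both, the sum of $2^{-l(F)}$ over the sequences of features that can be applied successively to $r_s$ is at most $\mu^s\le\mu$. Hence at most $\mu2^P$ of these sequences have total length $P$. Multiply and sum over $P$. ∎

Fix an eager greedy compressor $\mathcal A$, an integer $a\ge2$ and a rational $\beta>1$. Put
$$h(n,t)=\lceil\log(n^2t)\rceil+a+2.$$

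The **marking process** runs the following procedure for all $n\ge1$ in parallel. It examines the strings $x$ of length $n$ one at a time, in lexicographic order. Let $t-1$ be the number of them accepted so far. Simulate $\mathcal A$ on $x$, and write $P_i$ for the number of bits committed after $i$ steps. For $i=0,1,\dots$:

1. If $i\ge1$ and $n-l(r_i)\ge\beta P_i$, *reject* $x$.
2. Otherwise, if $l(r_i)<h(n,t)$, *accept* $x$.
3. Otherwise, *mark* $r_i$ and wait for the next step of $\mathcal A$.

As in the passage from randomness tests to features [7, Theorem 5.2], we turn the marked strings into a function. Let $g(r)$ be the marked string of length $l(r)+a$ whose position among such strings, counted from zero in order of first marking, has binary representation $r$. This function is partial computable.

**Lemma 3.2.** *Suppose that $\eta\le2^{-a-1}$ and that $g$ has a program shorter than $a$. Then for every $n$ the process examines all strings of length $n$ and accepts at least $2^{n-1}$ of them. By the time the $t$-th of these is accepted, $\mathcal A$ has committed more than $(n-h(n,t))/\beta$ bits on it.*

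*Proof.* Suppose that $x$ is rejected at step $j$. For every $i<j$ we have $n-l(r_i)\le\beta P_i$, and so
$$l(r_i)-l(r_j)\ge\beta(P_j-P_i).$$
Thus $x$ and all the strings marked while examining it are easy.

Now count the marked strings of length $\ell$ at any moment. Those due to rejected strings number at most $2^{\ell-a-1}$, by Lemma 3.1. The others are due to accepted strings or to strings still under examination. There is at most one such string for each pair $(n,t)$. It contributes at most one mark of length $\ell$, and only if $t\le2^{\ell-a-2}/n^2$. Summing over $n$ gives fewer than $2^{\ell-a-1}$ further marks.

Hence at most $2^{\ell-a}$ strings of length $\ell$ are ever marked, and each equals $g(r)$ for some $r$ of length $\ell-a$. The short program for $g$ is therefore a feature of every marked string. Since $\mathcal A$ is eager, every wait ends. Every examination ends too, because the residuals get shorter.

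Rejected strings are easy, so at least half of all strings are accepted. At acceptance, $\beta P_i\ge n-l(r_i)>n-h(n,t)$. ∎

### 3.2. The overhead of Greedy-ALICE

It remains to choose the parameters. The resulting failure occurs at every level of complexity.

**Theorem 3.1 (Eager compression has linear overhead).** *For every machine and every eager greedy compressor $\mathcal A$, in particular Greedy-ALICE, there is a constant $\beta>1$ with the following properties.*

*(i) There is a computable sequence of strings $x_n$, with $l(x_n)=n$ and hence $K(x_n)=O(\log n)$, on which $\mathcal A$ commits at least $n/\beta-O(\log n)$ bits.*

*(ii) For all $1\le k\le n$, at least $2^{k-1}$ strings $x$ of length $n$ satisfy*
$$K(x)\le k+O(\log n),\qquad L_{\mathcal A}(x)\ge k+\frac{n-k}{\beta+1}-O(\log n).$$

*Proof.* Take $\beta=a+5$ and $\lambda=\mu=1$. Then $\eta\le8\cdot2^{-(a+4)}=2^{-a-1}$. The process is computable from $a$, so $g$ has a program of length $O(\log a)$ by (P2). Fix $a$ so large that this length is less than $a$. Now Lemma 3.2 applies, and the first accepted string of length $n$ serves as $x_n$ in (i).

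For (ii), put
$$p=\left\lfloor\frac{n-k-h(n,1)}{\beta+1}\right\rfloor_+ .$$
If $p\ge1$, then $k+p\le n-1$. On each of the first $2^{k+p}$ accepted strings, $\mathcal A$ has committed more than
$$\frac{n-h(n,1)-k-p}{\beta}\ge p$$
bits. Choose $2^k$ of these strings on which the last $p$ bits of $F$ agree. Later steps do not change those bits. If $p=0$, choose the first $2^k$ strings of length $n$ instead.

The chosen set is computable from $n$ and $k$, so its elements have complexity at most $k+O(\log n)$. By Lemma 2.1(b), at most half of them have $L_{\mathcal A}(x)<k+p-\lceil\log(2(n+1)^2)\rceil$. ∎

The strings in (ii) make up an inverse polynomial fraction of all $n$-bit strings obeying the same complexity bound. Moreover, merely adding a fixed header to all programs can remove almost all compression.

**Corollary 3.1.** *For every $\varepsilon>0$ there are a machine and a computable sequence $x_n$, $l(x_n)=n$, on which Greedy-ALICE commits at least $(1-\varepsilon)n-O(\log n)$ bits.*

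*Proof.* We may assume that $\varepsilon$ is rational. Starting from any machine $U$, define $U_j$ by giving $T_i$ the index $1^ji$ and making all other indices nowhere defined. Every program becomes $2j$ bits longer, so we can take $\lambda=2j$ and $\mu=2^{-2j}$.

Put $\beta=1+\varepsilon$ and $a=2j+\lceil\varepsilon j\rceil$. For fixed $\varepsilon$ and large $j$,
$$\eta=O\big(j\,2^{-2j-2\varepsilon j}\big)\le2^{-a-1}.$$
The marking process for Greedy-ALICE on $U_j$ is computable from $j$. Hence $g$ has a program of length $O(\log j)$ on $U$, and one of length $2j+O(\log j)<a$ on $U_j$. Apply Lemma 3.2 with $t=1$. ∎

**Remark 3.1.** Requiring each step to shrink the residual by a fixed factor $b>1$, as the $b$-features of [7] do, is no remedy. Let a greedy compressor obey this rule and have overhead $\Delta$. It never commits more than $\Delta+O(\log n)$ bits on an $n$-bit string. Otherwise the first string on which it is seen to do so would have complexity $O(\log n)$ and violate the overhead bound.

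Unless $\Delta\ge n-O(\log n)$, a block of zeros followed by an incompressible string gives an $x$ with $n-\Delta-O(\log n)\le K(x)<n-\Delta$. The compressor must take a step on this $x$, so
$$K(x)\le L_{\mathcal A}(x)+O(\log n)\le n/b+\Delta+O(\log n).$$
In either case $\Delta\ge(1-1/b)\,n/2-O(\log n)$.

## 4. Compression with limited backtracking

### 4.1. A covering inequality

We now allow any search strategy. A node at depth $d$ has paid at least $d$ bits for its features. If these bits are wasted, the node is good enough for only about $\Delta-d$ values of $K(x)$, and all $n$ values must be covered. The proof arranges this waste by making the first bits of the features agree across a large set of inputs.

**Theorem 4.1 (Covering inequality).** *For every machine and every incremental compressor there is a constant $\alpha$ such that the following holds for all large $n$. If $\Delta$ is the overhead at length $n$, then some $x$ with $l(x)=n$ and $K(x)=O(\log n)$ satisfies*
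$$\sum_{v\in\mathcal T(x)}\big(\Delta+\alpha\log n-\operatorname{depth}v\big)_+\ \ge\ n.$$

*Proof.* We describe an algorithm with inputs $n,\Delta,e$ that computes nested sets $S_0\supseteq S_1\supseteq\cdots$ of $n$-bit strings. The constant in (P3) for this algorithm does not depend on the value of $e\le n$. We may therefore fix $e=O(\log n)$ so large that $2^e\ge4n(n+1)^2$ and
$$K(x)\le\log|S_t|+e\qquad(x\in S_t)\tag{1}$$
for every set $S_t$, $t\le n$, that the algorithm produces.

The *signature* of a chain is the string of the first bits of $f_1,\dots,f_s$. After $t$ rounds we have strings $\sigma_0=\epsilon,\sigma_1,\dots,\sigma_t$ and the number
$$m_t=n-\sum_{i=0}^t\big(\Delta+3e-l(\sigma_i)\big).$$
We maintain three conditions.

1. $|S_t|=2^{\max(m_t,0)}$.
2. For each $x\in S_t$, the tree $\mathcal T(x)$ has $t+1$ distinct *charged* nodes, with signatures $\sigma_0,\dots,\sigma_t$. The root is one of them.
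3. Every charged node $v$ has $L(v)>m_t+\Delta+e$.

Initially we take any computable $S_0$ of the right size and charge only the roots. Each round will decrease $m_t$ by at least $e$. We continue while $m_t\ge e$, so $t+1\le n$ in every round.

In a round, wait until each $x\in S_t$ has a node $v(x)$ with
$$L(v(x))\le m_t+\Delta+e.$$
This happens by (1) and the definition of overhead. By condition 3, $v(x)$ is not charged. Let $v'(x)$ be the first uncharged node on the path from the root to $v(x)$. Its signature extends some $\sigma_i$ by one bit, so it takes at most $2n$ values. Let $\sigma_{t+1}$ be the most frequent value and $d$ its length. Keep the strings with this value, of which there are at least $2^{m_t}/(2n)$.

Next discard those with $L(v(x))<m_t+d-e$. By Lemma 2.1(a), they number at most $(n+1)^22^{m_t-e}\le2^{m_t}/(4n)$. At least $2^{m_t}/(4n)\ge2^{m_t-e}\ge1$ strings remain, and each satisfies
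$$m_t+d-e\le L(v(x))\le m_t+\Delta+e.$$
It follows that $d\le\Delta+2e$, and hence
$$m_{t+1}=m_t-(\Delta+3e-d)\le m_t-e.$$
We can thus choose $S_{t+1}$ among the remaining strings. Charge the nodes $v'(x)$. Condition 3 persists for the old nodes, and for the new ones
$$L(v'(x))\ge L(v(x))\ge m_t+d-e=m_{t+1}+\Delta+2e.$$

At the end $m_t<e$, so any $x\in S_t$ has $K(x)\le2e$. Its charged nodes give
$$\sum_{i=0}^t\big(\Delta+3e-l(\sigma_i)\big)>n-e.$$
The length of a signature is the depth of its node. Replacing $3e$ by $4e$ proves the theorem. ∎

### 4.2. A matching compression scheme

Conversely, each node can be made responsible for an interval of complexities. For $c=1$, the following condition matches Theorem 4.1 up to $O(\log n)$ in $\Delta$.

**Theorem 4.2 (Covering suffices).** *Suppose that a finite rooted tree $R_n$ and an integer $\Delta=\Delta(n)\ge1$ are computable from $n$, and that*
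$$\sum_{v\in R_n}(\Delta-c\cdot\operatorname{depth}v)_+\ge n.$$
*Then there is an incremental compressor with overhead at most $\Delta+O(\log n)$ whose trees on $n$-bit inputs are isomorphic to rooted subtrees of $R_n$.*

*Proof.* Remove the nodes that contribute zero. List the others as $v_0,\dots,v_{N-1}$ in depth-first order, parents before children. Put
$$\theta_0=n,\qquad\theta_{i+1}=\theta_i-(\Delta-c\cdot\operatorname{depth}v_i).$$
This sequence is strictly decreasing and $\theta_N\le0$.

The root holds $x$. For $i=1,2,\dots$, as long as $\theta_i\ge1$, let $y$ be the residual held by the parent $v_j$ of $v_i$. Search for an $r$ of length $\theta_i$ with $f_0(r)=y$. If one is found, create $v_i$ by the step $(f_0,r)$. This is a valid step, since
$$l(y)-l(r)=\theta_j-\theta_i\ge\Delta-c\cdot\operatorname{depth}v_j>c.$$

Every residual that is created is computable from $x$ and an index below $n$. Its complexity is therefore at most $K(x)+e$, for some $e=O(\log n)$. By induction, every $v_i$ with $\theta_i>K(x)+e$ is created. If there is no such $i$, the root has length at most $K(x)+e$. Otherwise the last such $i$ gives
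$$L(v_i)=\theta_i+c\cdot\operatorname{depth}v_i=\theta_{i+1}+\Delta\le K(x)+e+\Delta.\qquad∎$$

### 4.3. A special case: bounded width

**Corollary 4.1 (Square root law).** *On every machine, every compressor of width at most $w=w(n)\ge1$ has overhead at least*
$$\sqrt{2n/w}-O(\log n).$$
*If $w$ is a computable integer function, some compressor of width at most $w$ has overhead at most $\sqrt{2cn/w}+O(\log n)$. In particular, for $c=1$ the optimal overhead of greedy compression is $\sqrt{2n}+O(\log n)$.*

*Proof.* With $\Gamma=\Delta+\lceil\alpha\log n\rceil$, Theorem 4.1 gives $n\le w\,\Gamma(\Gamma+1)/2$. This is the lower bound.

For the upper bound, put $\Delta=\lceil\sqrt{2cn/w}\rceil+c$ and let $R_n$ consist of a root with $w$ paths of length $\Delta$ attached. Then
$$w\sum_{j\ge1}(\Delta-cj)_+\ge\frac{w(\Delta-c)^2}{2c}\ge n,$$
so Theorem 4.2 applies. ∎

To match the $O(\log^2n)$ guarantee of shortest $b$-features, a deterministic computable search thus needs width $\Omega(n/\log^4n)$.

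## 5. Randomized greedy compression

A **randomized greedy compressor** may toss one fair coin per time step and is greedy for every sequence of tosses. Its **expected overhead** at length $n$ is the least integer $\Delta\ge0$ with $\mathbb E\,L_{\mathcal A}(x)\le K(x)+\Delta$ for all $n$-bit strings $x$.

### 5.1. Random thresholds

If the target lengths are shifted at random, the improvement forgone at the end is, on average, only half of a gap.

**Theorem 5.1.** *On every machine, some randomized greedy compressor has expected overhead at most $\sqrt{cn}+O(\log n)$.*

*Proof.* Let $M=2^{\lceil\log n\rceil}$ and choose $u$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. Consider the thresholds $\theta_j=\lfloor c(j+u)^2\rfloor$ with $j\ge1$ and $\theta_j+c<n$. Visit them in decreasing order, each time searching for a step with feature $f_0$ and a residual of length $\theta_j$. Consecutive thresholds differ by more than $c$, so these steps are valid.

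All residuals are computable from $x,u,j$. They therefore have complexity below an integer $m=K(x)+O(\log n)$ that does not depend on $u$. We may take $m\ge c$, and we may assume $m\le n$, since otherwise the empty chain suffices.

Put $\zeta=\sqrt{m/c}$. Let $j$ be the least integer with $j+u\ge\zeta$, and put $v=j+u-\zeta$. Then $j\ge1$, $\theta_j\ge m$, $0\le v<1$ and $\mathbb E\,v\le\frac12+\frac1M$. Either $n\le\theta_j+c$, or the compressor reaches $\theta_j$ within $\sqrt{n/c}-\zeta+2$ steps. In both cases
$$L_{\mathcal A}(x)\le c(\zeta+v)^2+c\big(\sqrt{n/c}-\zeta+2\big).$$
On taking expectations, the terms $c\zeta$ cancel. What remains is at most $m+\sqrt{cn}+O(1)$. ∎

### 5.2. A lower bound for randomized compressors

We can no longer make the features agree across inputs, because they may depend on the coins. Instead we thin out the inputs until an old residual nearly identifies its input. The bits committed earlier are then redundant. Put
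$$D=\lceil2\sqrt n\rceil,\qquad H=D+\lceil\log(4n^4)\rceil.$$

**Lemma 5.1.** *Let a randomized greedy compressor have expected overhead $\Delta$ at a sufficiently large length $n$. There are a number $e=O(\log n)$, a string $x$ of length $n$ and deterministic times $\tau_n\le\dots\le\tau_0$ with the following properties. Let $s_k$ and $L_k$ be the number of steps and the length of the chain for $x$ at time $\tau_k$, and put $s_k=0$ for $k>n$. Then:*

*(a) $\mathbb E\,L_k<k+\Delta+e+1$ for all $0\le k\le n$;*

*(b) with probability at least $1-1/n$, all $0\le k\le n$ satisfy*
$$L_k\ge k+\min(s_{k+H},D)-e.\tag{2}$$

*Proof.* From $n,\Delta,e$ we compute sets $\{0,1\}^n=S_n\supset\dots\supset S_0$ with $|S_k|=2^k$. As in Theorem 4.1, fix $e=O(\log n)$ so that $K(x)\le k+e$ on $S_k$ and $2^e\ge2n^3(n+1)^3$.

*The times.* Put $\tau_j=0$ for $j>n$; at time 0 the chain is empty. Given $S_k$, choose $\tau_k\ge\tau_{k+1}$ so that (a) holds at level $k$ for every $x\in S_k$. The expected length at any finite time is a computable rational, and it decreases to $\mathbb E\,L_{\mathcal A}(x)\le k+e+\Delta$. Such a time can therefore be found.

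*The sets.* For fixed coins, the *stub* of $x$ at level $j$ consists of the following data at time $\tau_j$: the number $s_j$, the residual, and the string $F$ with its last $p_j=\min(s_j,D)$ bits deleted. At most $2^D$ strings share a stub, because the deleted bits complete it to a description.

For $j\le n$ and $S\subseteq S_j$, define two quantities.

- Let $Z_j(S)$ be the expected number of ordered pairs of distinct elements of $S$ with equal stubs at level $j$, and put $z_j(S)=2^{j-D}Z_j(S)/|S|^2$. Then $z_j(S_j)\le1$.
- Let $\varphi_j(S)$ be the probability, over the coins and a uniform $x\in S$, that (2) fails at level $j$.

Both are computable rationals. Under passage to a uniformly random half of $S$, the mean of $\varphi_j$ is unchanged. The mean of $z_j$ does not increase, since a pair survives with probability at most $1/4$. Put
$$\Phi_k(S)=\sum_{j=k}^n\big(z_j(S)+n^3\varphi_j(S)\big).$$
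Following the method of conditional expectations, let $S_{k-1}$ be the first half-sized subset of $S_k$ with $\Phi_k(S_{k-1})\le\Phi_k(S_k)$.

*The estimate.* We show by downward induction that $\Phi_k(S_k)\le2(n-k+1)$. The induction hypothesis gives $\Phi_{k+1}(S_k)\le2(n-k)$, with $\Phi_{n+1}=0$. It therefore suffices to show $\varphi_k(S_k)\le n^{-3}$.

Put $j=k+H$. Consider first the elements of $S_k$ that share their level-$j$ stub with another element of $S_k$. There are none if $j>n$, since the stub then contains $x$. Otherwise their expected fraction is at most
$$2^{-k}Z_j(S_k)=2^{D-H}z_j(S_k)\le2n\,2^{D-H}\le\frac1{2n^3}.$$

Now fix the coins and consider the other elements for which (2) fails. Their level-$j$ stubs are distinct. For such an element, take the string $rF$ at time $\tau_k$ and delete its last $p_j$ bits. Fewer than $k-e$ bits remain. Together with $s_k$, $s_j$ and $l(r)$, they determine the level-$j$ stub. To see this, run the $s_k-s_j$ features added after time $\tau_j$, which the deletion has not touched. Their output is the old residual, and the unread bits are the truncated old $F$.

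These elements therefore form a fraction at most $(n+1)^32^{-e}\le1/(2n^3)$ of $S_k$. This completes the induction.

Finally, let $S_0=\{x\}$. Part (a) holds by the choice of the times. Part (b) holds because $\sum_j\varphi_j(S_0)\le2(n+1)/n^3\le1/n$. ∎

The next lemma is purely numerical. It shows that every schedule loses about $\sqrt n$ bits at a suitably distributed level.

**Lemma 5.2.** *Let $s_0\ge\dots\ge s_n\ge0$ be integers, and put $s_k=0$ for $k>n$. Let $L_0,\dots,L_n$ satisfy (2), with $L_k=L_{k'}$ whenever $s_k=s_{k'}$. If $u$ is uniform on $(0,\sqrt n]$, then*
$$\mathbb E_u\big(L_{\lceil u^2\rceil}-u^2\big)\ge\sqrt n-e-1-2\sqrt D-3\sqrt H.$$

*Proof.* Split $\{1,\dots,n\}$ into the maximal blocks $(k_j,k_{j-1}]$ on which $s_k$ is constant, where $n=k_0>\dots>k_J=0$. Then $s_{k_i}\ge i$ for $i<J$. Put
$$A_j=\sqrt{k_j},\qquad d_j=A_{j-1}-A_j,\qquad d^*=\max_jd_j,\qquad J'=\min(J,D).$$

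For $u\in(A_j,A_{j-1}]$, let $q(u)$ count the indices $1\le i\le J'$ with $k_i\ge k_{j-1}+H$. Then $q(u)\le\min(s_{k_{j-1}+H},D)$. Applying (2) at the top of the block gives
$$L_{\lceil u^2\rceil}-u^2+e\ge(A_{j-1}^2-u^2)+q(u).$$

Let $I$ be the integral of the right side over $(0,\sqrt n]$. On block $j$, the first term integrates to $A_jd_j^2+\frac23d_j^3$. Index $i$ is counted by $q(u)$ whenever $u\le A_i-\sqrt H-d^*$, because then $A_{j-1}+\sqrt H\le A_i$. Therefore
$$I\ge\sum_{j=1}^{J'}\Big(A_j+A_jd_j^2+\tfrac13d_j^3\Big)+\Big(\tfrac13{d^*}^3-Dd^*\Big)-D\sqrt H.$$
The middle term is at least $-\frac23D^{3/2}$.

For $0\le j\le J'$ put $B_j=A_j-A_{J'}\ge0$. Since $1+d^2\ge2d$ and $\frac13d^3\ge d^2-d$ for $d\ge0$, the $j$-th summand is at least
$$A_{J'}+2B_jd_j+d_j^2-d_j=A_{J'}+B_{j-1}^2-B_j^2-d_j.$$
The sum is thus at least $J'A_{J'}+(\sqrt n-A_{J'})^2-\sqrt n$. Either $A_{J'}=0$ or $J'=D\ge2\sqrt n$, and in both cases this is at least $n-\sqrt n$. Divide $I$ by $\sqrt n$ and use $D\le3\sqrt n$. ∎

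**Theorem 5.2 (Randomized square root law).** *On every machine, every randomized greedy compressor has expected overhead at least $\sqrt n-O(n^{1/4})$.*

*Proof.* Take the string and the times from Lemma 5.1. Draw $u$ uniformly from $(0,\sqrt n]$, independently of the coins, and put $Y=L_{\lceil u^2\rceil}-u^2$. Part (a) gives $\mathbb E\,Y<\Delta+e+2$.

A greedy chain changes only when a step is taken. Hence Lemma 5.2 applies to every outcome of the coins that satisfies (b), and gives $\mathbb E_uY\ge\sqrt n-O(n^{1/4})$. For the other outcomes $Y\ge-n$. Consequently
$$\Delta+e+2>(1-1/n)\big(\sqrt n-O(n^{1/4})\big)-1.\qquad∎$$

### 5.3. Comparison of compression schemes

Table 1 collects the worst-case overheads. The first three rows hold on every machine. In the last three, the lower bounds hold on every machine and are attained for $c=1$. For general $c$, the leading terms of the upper bounds are multiplied by $\sqrt c$.

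| Scheme | Computable | Overhead |
|---|---|---|
| Shortest $b$-features [7] | no | $O(\log^2n)$ |
| Greedy-ALICE, or any eager greedy compressor | yes | $\Theta(n)$ |
| Any deterministic greedy compressor using $b$-features | yes | $\Theta(n)$ |
| Best deterministic greedy compressor | yes | $\sqrt{2n}+O(\log n)$ |
| Best randomized greedy compressor, in expectation | yes | $\sqrt n+O(n^{1/4})$ |
| Best deterministic compressor of computable width $w$ | yes | $\sqrt{2n/w}+O(\log n)$ |

*Table 1: Overhead over $K(x)$ on strings of length $n$.*

## 6. Discussion

### 6.1. Generality

The lower bounds place no restriction on running time, memory or the way features are found. They do rely on two aspects of the setting of [7].

First, each feature is stored in full. Recompressing the list of features afterwards amounts to revising it and lies outside the model. Second, a compressor is given no deadline and is judged by what it eventually produces. An algorithm that knows its deadline can postpone all commitments until then.

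Our results are worst-case statements. The strings of Theorem 3.1(i) are computable, but we claim no useful time bound for producing them. The upper bounds are likewise reached only after an uncontrolled amount of search.

### 6.2. Choosing when to take a step

The weakness of Greedy-ALICE lies in its acceptance rule. By Theorem 3.1, no reordering of the candidate features can repair it. Demanding a constant factor of compression fails as well, by Remark 3.1. The greedy scheme of Theorem 4.2 can use the same search routine, accepting only the feature $f_0$ with a residual of the next prescribed length. This change reduces the overhead from linear to $O(\sqrt n)$.

Two questions remain. We have not determined the optimal leading constants on machines with $c>1$, and we do not know whether the error $O(n^{1/4})$ in Theorem 5.2 can be made logarithmic.

## 7. Conclusions

The polylogarithmic guarantee for greedy incremental compression depends on the incomputable choice of features. A computable search that keeps every feature, and pays for each in full, loses order $\sqrt n$ bits in the worst case, even with randomization. Greedy-ALICE loses order $n$. For deterministic search, the covering inequality measures how much backtracking is needed to do better.

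## References

[1] G. Barmpalias and A. Lewis-Pye. Limits of the Kučera–Gács coding method. arXiv:1703.02643, 2017.

[2] B. Bauwens, A. Makhlin, N. Vereshchagin and M. Zimand. Short lists with short programs in short time. *IEEE Conference on Computational Complexity*, 2013. arXiv:1301.1547.

[3] B. Bauwens and A. Shen. Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity. *Journal of Symbolic Logic*, 79(2):620–632, 2014.

[4] B. Bauwens and M. Zimand. Linear list-approximation for short programs (or the power of a few random bits). *IEEE Conference on Computational Complexity*, 2014.

[5] R. Beigel, H. Buhrman, P. Fejer, L. Fortnow, P. Grabowski, L. Longpré, A. Muchnik, F. Stephan and L. Torenvliet. Enumerations of the Kolmogorov function. *Journal of Symbolic Logic*, 71(2):501–528, 2006.

[6] E. G. Daylight, W. M. Koolen and P. M. B. Vitányi. Time-bounded incompressibility of compressible strings and sequences. *Information Processing Letters*, 109(18):1055–1059, 2009.

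[7] A. Franz, O. Antonenko and R. Soletskyi. A theory of incremental compression. *Information Sciences*, doi:10.1016/j.ins.2020.08.035. arXiv:1908.03781.

[8] P. Gács. On the symmetry of algorithmic information. *Soviet Mathematics Doklady*, 15:1477–1480, 1974.

[9] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, third edition, 2008.

[10] F. Riesz. Sur la théorie ergodique. *Commentarii Mathematici Helvetici*, 17:221–239, 1945.
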